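\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\per}{\operatorname{per}}

\begin{document}

\title{Capacity bounds for centralized and reciprocal networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}

We ask how many nondegenerate equilibria a continuous time Hopfield-like network can have when its interaction graph is prescribed and its weights are free. Vakulenko, Morozov and Radulescu bounded this capacity from below in terms of $D$, the largest product of the sizes of disjoint two-way stars in the graph. We prove new lower bounds for all sigmoids and upper bounds for piecewise polynomial ones.

Let $P$ be the number of collections of disjoint directed cycles, and let $r$ be the largest number of nodes in such a collection. For a piecewise polynomial sigmoid, the capacity of any graph lies between $\sqrt P$ and $P$, up to factors depending only on $r$ and the sigmoid. If the network has a fixed number of hubs and its satellites do not interact with each other, the exact order is $P$, and it is attained by stable equilibria. This can exceed $D$ by an arbitrarily large factor. If all edges are two-way, the capacity is at most a fixed power of $D$, even for piecewise rational sigmoids. For the ramp sigmoid the best such exponent lies between $3$ and $\log_2 9<3.17$. For the logistic sigmoid our upper bounds concern only states that withstand perturbations of size $\delta$, and they lose a power of $\log(1/\delta)$ depending on $r$.

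\section{Introduction}

Stable equilibria of recurrent networks serve as models of memories \cite{Hop} and of cell types. The wiring of a network is often known much better than the strengths of its interactions. It is therefore natural to ask how many equilibria a given wiring can support. We call this number its capacity.

For Boolean networks there is a developed theory. The number of fixed points is at most $2^\tau$, where $\tau$ is the size of a smallest set of nodes meeting all cycles, and disjoint cycles give lower bounds \cite{Ar,ARS}. Networks with graded responses behave differently. With self-interactions, $N$ nodes can have $3^N$ equilibria, of which $2^N$ are stable \cite{CLS}. Vakulenko, Morozov and Radulescu \cite{VMR} excluded self-interactions and studied the \emph{distar}, a hub joined in both directions to $\mu$ satellites. It supports at least $\mu$ stable equilibria, although $\tau=1$. By multiplying over disjoint distars they obtained a lower bound for every graph \cite[Theorem 6.4]{VMR}. They gave no upper bound.

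Upper bounds for piecewise polynomial networks are usually derived by counting the regions on which the equations are polynomial \cite{Wa,Mo,Te}. For $n$ hubs with non-interacting satellites this gives $O(N^n)$. Such a count ignores whether the satellites close any feedback loops, and it can be far too large. For the usual analytic sigmoids less is known. Recent polynomial bounds require rationality conditions on the weights \cite{LL} or concern a single variable \cite{BK}.

In this paper we study how far the distar bound can be improved. Our first result applies to every directed graph and every piecewise polynomial sigmoid. It places the capacity between $\sqrt P$ and $P$, where $P$ counts the collections of disjoint cycles. The constants depend on the sigmoid and on the largest size $r$ of such a collection, but not on the number of nodes or on the weights. We know of no earlier two-sided estimate of this kind for graded networks.

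The second result closes this gap for networks with a fixed number of hubs and non-interacting satellites. Their capacity has order $P$. Distars alone do not give this order, and have to be replaced by cyclic chains of satellite bundles.

The third result is a converse to the theorem of \cite{VMR}. If all edges are two-way and the sigmoid is piecewise rational, the distar bound can be improved at most to a fixed power of itself. No restriction on the number of hubs is needed. Complete graphs show that the exponent must be at least $3$.

Several ideas come from elsewhere. Permanents count the roots of multilinear systems \cite{MM}, and random systems of that kind have on average at least the square root of that many real roots \cite{McL}. Equilibria of random dense networks were counted in \cite{WT}. The link between equilibria of steep networks and disjoint feedback loops goes back to Snoussi and Thomas \cite{ST}. Our recurrence for sign patterns adapts an argument of Warren \cite{Wa}. For two-way graphs we use the decomposition of \cite{NT} and a load balancing argument of the kind used for Nash social welfare \cite{CG}. Multiplying oscillations by composition is a standard device \cite{Mo,Te}.

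\section{Problem statement and main assumptions}

Let $G=(V,E)$ be a directed graph with $N$ nodes and no loops. The model of \cite{VMR} is
$$du_v/dt=\sigma\Big(\sum_wW_{vw}u_w-h_v\Big)-\lambda_vu_v,\qquad \lambda_v>0,$$
where $W_{vw}=0$ unless $w\to v$ is an edge. An edge may have weight zero. Rescaling $u_v$ and the weights, we write the model as
\begin{equation}\label{net}
\frac{du_v}{dt}=\lambda_v\big(\sigma(x_v)-u_v\big),\qquad x_v=\sum_wW_{vw}u_w-h_v .
\end{equation}
We call $x_v$ the input of $v$.

\medskip\noindent{\bf Assumption 1.} {\em The function $\sigma$ is locally Lipschitz, and is $C^1$ outside a finite set.}
\medskip

We call $\sigma$ a \emph{sigmoid} if it is also nondecreasing, with $\sigma(-\infty)=0$ and $\sigma(+\infty)=1$. The sigmoids of \cite{VMR} are twice differentiable with $\sigma'>0$, and the two examples given there are
\begin{equation}\label{two}
\frac1{1+e^{-x}},\qquad \frac12\Big(1+\frac{x}{\sqrt{1+x^2}}\Big).
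\end{equation}

Let $k,d\ge1$. A continuous function is a \emph{$(k,d)$-spline} if $\R$ splits into $k$ intervals on each of which it is a polynomial of degree at most $d$. It is \emph{$(k,d)$-rational} if ratios of such polynomials are allowed. The \emph{ramp} $\min(1,\max(0,x))$ is a $(3,1)$-spline. The sigmoid
\begin{equation}\label{rat}
\sigma(x)=\frac1{2(1-x+x^2)}\quad(x\le0),\qquad \sigma(x)=1-\frac1{2(1+x+x^2)}\quad(x\ge0)
\end{equation}
is $(2,2)$-rational and satisfies all the hypotheses of \cite{VMR}.

An equilibrium is \emph{nondegenerate} if $\sigma$ is $C^1$ near all its inputs and the Jacobian of \eqref{net} is invertible. It is \emph{stable} if, in addition, all eigenvalues have negative real parts. Let $N_{eq}(G)$ and $N_{st}(G)$ be the suprema, over $W,h,\lambda$, of the numbers of nondegenerate and of stable equilibria. Both depend on $\sigma$, and $N_{st}\le N_{eq}$.

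An upper bound requires some restriction on $\sigma$; compare \cite{Av}. Indeed, a smooth sigmoid with $\sigma'>0$ can equal $x+e^{-1/y^2}\sin(1/y)$ for small $y=x-1/2$. Two nodes with $x_1=u_2$ and $x_2=u_1$ then have infinitely many stable equilibria.

We use three graph invariants. A \emph{packing} is a collection, possibly empty, of node-disjoint directed cycles. Cycles of length two are allowed.
\begin{itemize}
\item $P$ is the number of packings. Thus $P=\per(\mathrm{Id}+A)$, where $A_{vw}=1$ if $w\to v$ and $A_{vw}=0$ otherwise.
\item $r$ is the largest number of nodes covered by a packing.
\item $D$ is the maximum of $\prod_j(\mu_j+1)$ over families of node-disjoint distars in $G$, where $\mu_j$ is the number of satellites of the $j$-th distar. The empty family gives $1$.
\end{itemize}

We call $G$ \emph{$n$-centralized} if it has $n\ge1$ nodes, the hubs, such that no edge joins two of the remaining nodes, the satellites. This models the regime of \cite{VMR} in which interactions between satellites drop out of the reduced equations. We call $G$ \emph{reciprocal} if the reverse of every edge is an edge.

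\section{Outline of main results}

Two examples show why cycles are the right objects to count. Fix $n\ge2$ and a spline sigmoid, and let $N\to\infty$.

First, arrange $n$ hubs in a circle and divide the satellites into $n$ equal bundles. Each bundle is driven by one hub and acts on the next. There is no distar, so $D=1$. Yet $P$, and with it $N_{st}$, has order $N^n$. Now add about $N^\theta$ satellites, $0<\theta<1$, joined in both directions to all hubs. The resulting graph satisfies the centrality assumption of \cite{VMR}. Its distar bound has order $N^{\theta n}$, while its capacity has order $N^n$.

Second, let one hub act directly on the other $n-1$. Let each of those drive its own bundle, and let all bundles act on the first hub. The thresholds of the satellites can cut the space of hub states into a number of regions of order $N^{n-1}$. However, $P=N-n+1$, and the capacity has order $N$.

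Both estimates for general graphs come from one set of node weights, obtained by minimizing a convex function whose minimum is controlled by $P$. For the lower bound, these weights give the variances of random interactions. For the upper bound, they tell us where to cut the feedback loops and in which order to discard the equilibrium equations.

\section{Generic thresholds, feedback loops and node weights}

\begin{lemma}\label{gen}
Fix $W$ and a finite set $B$ outside which $\sigma$ is $C^1$. For almost every $h$, all equilibria are nondegenerate and have no input in $B$.
\end{lemma}

\begin{proof}
Equilibria correspond to solutions of $W\sigma(x)-x=h$, with $\sigma$ applied to each coordinate. The left side is locally Lipschitz, so it maps the hyperplanes $x_v=\xi$, $\xi\in B$, to a null set. On their complement apply Sard's theorem. Finally, $W\Sigma-\mathrm{Id}$ and $\Sigma W-\mathrm{Id}$ have the same determinant, where $\Sigma=\operatorname{diag}\sigma'(x_v)$.
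\end{proof}

Any finite set of nondegenerate equilibria persists under small changes of $h$. In proving upper bounds we may therefore exclude any null set of thresholds.

Suppose that every cycle with nonzero weights passes through a node $o$. Fixing $u_o=t$ determines the steady values of all other nodes. Let $\varphi(t)$ be the resulting value of $\sigma(x_o)$. We call $\varphi$ the \emph{return function}.

\begin{lemma}\label{loop}
If $\varphi(t)-t$ changes sign from $+$ to $-$ at least $q$ times as $t$ increases, then $N_{st}\ge q$.
\end{lemma}

\begin{proof}
The sign changes survive a small change of $h$, so we may assume the conclusion of Lemma \ref{gen}. Zeros of $\varphi(t)-t$ correspond to equilibria. In the Jacobian of $\sigma(x)-u$, the block of the nodes other than $o$ is triangular with diagonal $-1$. Its Schur complement is $\varphi'(t)-1\ne0$. Hence at least $q$ zeros have $\varphi'<1$.

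Take $\lambda_o=\epsilon$ and all other $\lambda_v=1$. As $\epsilon\to0$, all eigenvalues but one tend to $-1$. The determinant shows that the last one is $\epsilon(\varphi'-1)(1+o(1))$.
\end{proof}

Put $J=[1/4,3/4]$. A continuous function \emph{crosses $J$ $q$ times} if at some $q+1$ increasing points of $J$ its values lie alternately on the two sides of $J$. By the intermediate value theorem, a composition of functions crossing $q$ and $q'$ times crosses $qq'$ times. For a sigmoid, $\varphi(t)-t$ is positive when $t<0$ and negative when $t>1$. So Lemma \ref{loop} gives
\begin{equation}\label{cross}
\varphi\text{ crosses $J$ $q$ times}\quad\Longrightarrow\quad N_{st}\ge q/2 .
\end{equation}
Lower bounds for node-disjoint subgraphs multiply, because all other weights can be set to zero.

The next lemma uses an inequality of Gurvits, derived from a theorem of Schrijver; see \cite{Sch,GS}. If $Y$ is a $0$--$1$ matrix and $X$ is a doubly stochastic matrix vanishing wherever $Y$ does, then
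\begin{equation}\label{bethe}
\log\per Y\ge\sum_{v,w}\big(-X_{vw}\log X_{vw}+(1-X_{vw})\log(1-X_{vw})\big).
\end{equation}

\begin{lemma}\label{weights}
Let $G$ be strongly connected, $N\ge2$ and $K\ge1$.

{\bf (i)} Every simple path or cycle has at most $2r$ edges.

{\bf (ii)} There are numbers $a_v>0$ such that, with $b_v=K\sum_{w\to v}a_w$ and $F=\{v:b_v>a_v\}$,
$$|F|\le r,\qquad \prod_{v\in F}\frac{b_v}{a_v}\le(eK)^rP .$$
\end{lemma}

\begin{proof}
By Birkhoff's theorem, a doubly stochastic matrix supported on $\mathrm{Id}+A$ is an average of permutation matrices of packings. Its off-diagonal entries therefore sum to at most $r$.

(i) For cycles this is clear. Close a simple path by a simple return path. The resulting closed walk visits each node at most twice. Give mass $1/2$ to every traversal of an edge, and fill in the diagonal to obtain a doubly stochastic matrix. It follows that the walk has at most $2r$ edges.

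(ii) Consider
$$\Theta=\sum_v\max\big(0,\log(b_v/a_v)\big)$$
as a function of the numbers $\log a_v$. It is convex and invariant under a common shift. For each edge $w\to v$ we have $\Theta\ge\log a_w-\log a_v$. By strong connectivity, $\Theta$ attains its minimum.

At a minimum, put $\theta_{vw}=KA_{vw}a_w/b_v$, so that $\sum_w\theta_{vw}=1$. Since zero is a subgradient, there are $\rho_v\in[0,1]$, equal to $1$ if $b_v>a_v$ and to $0$ if $b_v<a_v$, such that
$$\sum_v\rho_v\theta_{vw}=\rho_w\quad\text{for all }w.$$
Thus $X_{vw}=\rho_v\theta_{vw}$ for $v\ne w$ and $X_{vv}=1-\rho_v$ define a doubly stochastic matrix. Hence $|F|\le\sum_v\rho_v\le r$, and
$$\Theta=\sum_v\rho_v\log\frac{b_v}{a_v}=\sum_{w\to v}X_{vw}\log\frac{b_v}{a_w}
\le r\log K+\sum_{w\to v}X_{vw}\log\frac1{\theta_{vw}} .$$

Apply \eqref{bethe} with $Y=\mathrm{Id}+A$. A diagonal term is at least $\rho_v\log\rho_v$. An off-diagonal term is at least $-X_{vw}\log X_{vw}-X_{vw}$. Adding them gives
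$$\log P\ge\sum_{w\to v}X_{vw}\log\frac1{\theta_{vw}}-r .$$
Therefore $\Theta\le\log P+r\log(eK)$.
\end{proof}

\section{Main results}

\begin{theorem}\label{T1} {\bf (Arbitrary graphs)}
Let $G$ be any directed graph without loops.

{\bf (i)} For every sigmoid, $N_{eq}(G)\ge5^{-r}\sqrt{P/r!}$.

{\bf (ii)} For every $(k,d)$-spline, $N_{eq}(G)\le(2kd)^{6r^3}P$.
\end{theorem}

These estimates are intended for graphs in which $r$ is small and $N$ is large. For centralized graphs the upper bound gives the true order.

\begin{theorem}\label{T2} {\bf (Centralized graphs)}
Let $G$ be $n$-centralized, and let $\sigma$ be a sigmoid and a $(k,d)$-spline. Then
$$(12n^2)^{-n}P\le N_{st}(G)\le N_{eq}(G)\le(2kd)^{48n^3}P .$$
The first inequality holds for every sigmoid.
\end{theorem}

For reciprocal graphs the dependence on $r$ can be absorbed into a power of $D$. Part (i) below is the bound of \cite{VMR}, with one more state per distar than their proof counts.

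\begin{theorem}\label{T3} {\bf (Converse to the distar bound)}
Let $G$ be reciprocal.

{\bf (i)} For every sigmoid, $N_{st}(G)\ge D$.

{\bf (ii)} For every $(k,d)$-spline, $N_{eq}(G)\le(2kd)^rD\le D^{3+2\log_2(kd)}$.

{\bf (iii)} For every $(k,d)$-rational function, $N_{eq}(G)\le(4kd)^rD^2\le D^{6+2\log_2(kd)}$.

{\bf (iv)} For the ramp, $N_{eq}(G)\le D^{\log_29}$.

{\bf (v)} If $G$ is complete and $N\ge2$, then $N_{st}(G)\ge3^N/18\ge D^3/18$ for every sigmoid.
\end{theorem}

Applying (iii) to \eqref{rat}, we see that on reciprocal graphs no lower bound for $N_{eq}$ that is valid for all the sigmoids of \cite{VMR} can exceed $D^{10}$.

For the sigmoids \eqref{two} we count robust states. A \emph{$\delta$-robust state} is a nonempty compact convex set that is forward invariant for every system
$$du_v/dt=\lambda_v\big(\sigma(x_v)-u_v+\eta_v(u)\big)$$
with $\eta$ locally Lipschitz and $|\eta_v|\le\delta$. Let $N_\delta(G)$ be the supremum, over $W,h,\lambda$, of the number of pairwise disjoint $\delta$-robust states. The weights remain unrestricted.

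\begin{theorem}\label{T4} {\bf (Robust states)}
There are absolute constants $C,c>0$ with the following property. Let $\sigma$ be one of the sigmoids \eqref{two}, let $0<\delta<1/2$, and put $\Lambda=C\log(1/\delta)$. Then $N_\delta(G)\le\Lambda^{12r^3}P$ for every $G$, and $N_\delta(G)\le\Lambda^{2r}D$ for reciprocal $G$. Moreover, $N_\delta(G)\ge D$ if $\delta\le c/N$.
\end{theorem}

\section{Proof of Theorem \ref{T1}}

Over the strongly connected components of $G$, the number $P$ is multiplicative and $r$ is additive. The capacity $N_{eq}$ is multiplicative too. One inequality follows by disconnecting the components. For the other, solve the equations component by component. The Jacobian is block triangular, and earlier components only shift the thresholds of later ones. A single node has $N_{eq}=P=1$.

We may therefore assume that $G$ is strongly connected and $N\ge2$. Then $r\ge2$.

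\subsection{The lower bound}

\emph{Step 1. The limit of infinite gain.} Let $Q$ be a matrix supported on the edges, let $g\in\R^V$, and put $\zeta=Qs+g$. Call $s\in[-1,1]^V$ a \emph{limit state} with support $S$ if $\det Q_{SS}\ne0$ and
$$|s_v|<1,\ \zeta_v=0\quad(v\in S),\qquad |s_v|=1,\ s_v\zeta_v>0\quad(v\notin S).$$
The empty determinant is $1$. There are finitely many limit states, and we claim that $N_{eq}$ is at least their number.

Put $s=2u-1$ and $\tau=2\sigma-1$, and consider the network with inputs $\beta\zeta_v$. Let $s^*$ be a limit state and let $\epsilon>0$ be small. For $v\in S$ write $s_v=\tau(y_v)$, where $y_v$ runs over an interval at whose endpoints $\tau=s_v^*\pm\epsilon$. For $v\notin S$ let $|s_v-s_v^*|\le\epsilon$. Any solution in this box of
$$\zeta_v-y_v/\beta=0\quad(v\in S),\qquad s_v-\tau(\beta\zeta_v)=0\quad(v\notin S)$$
gives an equilibrium.

As $\beta\to\infty$, the left sides converge uniformly to an invertible linear function of $s-s^*$. Each coordinate of $s-s^*$ has opposite signs on the corresponding opposite faces of the box. So the limit map has degree $\pm1$. For large $\beta$ there is thus an equilibrium within $\epsilon$ of every limit state, and this remains true after a small change of thresholds. Lemma \ref{gen} proves the claim.

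\emph{Step 2. Random interactions.} Apply Lemma \ref{weights} with $K=1$, and put $\theta_{vw}=A_{vw}a_w/b_v$. Let $Q_{vw}=\pm\sqrt{\theta_{vw}}$ with independent uniform signs. Let $g$ be an independent standard Gaussian vector.

Fix $S$ and the values $s_v=\pm1$ for $v\notin S$. If $\det Q_{SS}\neq0$, the rows of $(Q,g)$ indexed by $S$ determine $s_S$. Given these rows, the numbers $\zeta_v$, $v\notin S$, are independent, symmetric and almost surely nonzero. They have the required signs with probability $2^{-|V\setminus S|}$.

Now change variables from $g_S$ to $s_S$ and sum over the values outside $S$. The expected number of limit states with support $S$ is
$$\E_Q\Big[\,|\det Q_{SS}|\;\Big(\frac2\pi\Big)^{|S|/2}\,\E_s\exp\Big(-\frac12\sum_{v\in S}(Qs)_v^2\Big)\Big],$$
where $s$ is uniform on $(-1,1)^S\times\{-1,1\}^{V\setminus S}$. We have $\E_s(Qs)_v^2\le\sum_w\theta_{vw}=1$. By Jensen's inequality the inner expectation is at least $e^{-|S|/2}$.

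\emph{Step 3. The determinants.} Khintchine's inequality \cite{Sz} states that $\E|\sum\pm c_j|\ge(\frac12\sum c_j^2)^{1/2}$. Expand the determinant along a row and use $\E(\sum c_j^2)^{1/2}\ge(\sum(\E|c_j|)^2)^{1/2}$. Induction on the size of the minor gives
$$\E|\det Q_{SS}|\ge2^{-|S|/2}(\per\theta_{SS})^{1/2}.$$
Let $P_S$ be the number of packings covering exactly $S$. By Lemma \ref{weights},
$$\per\theta_{SS}=P_S\prod_{v\in S}\frac{a_v}{b_v}\ge\frac{P_S}{e^rP}.$$
If $P_S>0$, then $|S|\le r$ and $P_S\le r!$. Also $\sum_SP_S=P$. The expected number of limit states is therefore at least
$$(\pi e^2)^{-r/2}\sum_S\sqrt{P_S/P}\ \ge\ 5^{-r}\sqrt{P/r!}\,.$$
Some choice of $Q,g$ has at least this many. \qed

\subsection{The upper bound}

\emph{Idea of the proof.} We cut the network at $F$, so that its equilibria solve $|F|$ equations in $|F|$ unknowns. We discard the equation of largest weight and move within the enlarged solution set until some inputs reach breakpoints of $\sigma$. These events supply new equations. The weights are chosen so that all possible new equations together weigh much less than the discarded one.

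\emph{Step 1. Cutting the loops.} Put
$$M=(2d^{2r})^r,\qquad L=3M,\qquad K=2krL+1,$$
and take $a_v,b_v,F$ from Lemma \ref{weights}. Split each $f\in F$ into a source $f$, which keeps the outgoing edges, and a sink $f'$, which receives the incoming ones. Add an edge $f\to f'$ and set $a_{f'}=b_f+Ka_f\le2Kb_f$.

In the new graph every node $v$ other than a source satisfies $a_v\ge K\sum_{w\to v}a_w$. Weights thus increase strictly along edges, and the graph is acyclic. An \emph{ancestor} of $v$ is a node from which a path of positive length leads to $v$. Induction along the graph gives
\begin{equation}\label{anc}
\sum_{w\text{ ancestor of }v}a_w\le\frac{a_v}{K-1}.
\end{equation}

For $t\in\R^F$ define recursively $x_f=t_f$ and
$$x_v=\sum_wW_{vw}\sigma(x_w)-h_v\quad(v\in V\setminus F),\qquad
x_{f'}=\sum_wW_{fw}\sigma(x_w)-h_f-t_f .$$
Equilibria correspond to the common zeros of the functions $x_{f'}$.

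\emph{Step 2. Walls.} Let $B$ be the set of breakpoints of $\sigma$, so that $|B|<k$. A \emph{wall} is an equation $x_v=\xi$ with $v\in V$ and $\xi\in B$, or an equation $x_{f'}=0$. A wall $\omega$ has the weight $a_\omega$ of its node. For a set $O$ of walls, let $Z_O\subset\R^F$ be their common solution set. It is closed and semialgebraic.

For almost every $h$ the following holds.
\begin{quote}
$(*)$ If $Z_O\ne\emptyset$, then the nodes of $O$ and their ancestors include at least $|O|$ sources.
\end{quote}
Indeed, let $U$ be this set of nodes, and suppose it contains $j<|O|$ sources. The $|U|-j$ thresholds of its other nodes are locally Lipschitz functions of $(x_v)_{v\in U}$. If $Z_O\ne\emptyset$, the walls have distinct nodes and fix $|O|$ of these variables. The thresholds then lie in a locally Lipschitz image of $\R^{|U|-|O|}$, which is null in $\R^{|U|-j}$.

We assume $(*)$ and the conclusion of Lemma \ref{gen}. In particular, $Z_O=\emptyset$ if $|O|>|F|$.

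Let $R(O)$ be the set of all walls that are not in $O$ and whose nodes are ancestors of nodes of $O$. Let $z(O)$ be the number of connected components of $Z_O$ that meet no wall of $R(O)$. Then $z(\emptyset)=1$. For the set $O_0$ of all sink walls, $Z_{O_0}$ is discrete and meets no other wall. So $z(O_0)$ is the number of equilibria.

\emph{Step 3. A recurrence.} Let $o$ be a wall of largest weight in $O$, and put $O'=O\setminus\{o\}$. We claim that
\begin{equation}\label{rec}
z(O)\le M\sum_{T\subset R(O)}2^{|T|}z(O'\cup T).
\end{equation}
A component $Y$ counted by $z(O)$ lies strictly on one side of each wall of $R(O)$. Call this system of strict inequalities its \emph{pattern}.

First, at most $M$ such components share a pattern. Together with the equations $O$, the pattern selects a polynomial piece of $\sigma$ at every ancestor. At a breakpoint either adjacent piece may be used. Substituting these pieces in the recursion replaces the relevant $x_v$ by polynomials in $t$. By Lemma \ref{weights}(i), their degrees are at most $\Delta=d^{2r}$.

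Let $\tilde Z$ be the real algebraic set defined by the polynomial versions of the equations $O$. Induction along the graph shows that the points of $Z_O$ with the given pattern are exactly the points of $\tilde Z$ satisfying the polynomial versions of its inequalities. They form an open subset of $\tilde Z$, and $Y$ is a component of this subset. Since $\tilde Z$ is locally connected, $Y$ is open in $\tilde Z$. It is also closed, being a component of $Z_O$. So $Y$ is a component of $\tilde Z$. By Milnor's theorem \cite{Mi}, $\tilde Z$ has at most $\Delta(2\Delta-1)^{|F|-1}\le M$ components.

Second, we count the patterns that occur. Given one, let $\Omega$ be the nonempty closed set of points of $Z_{O'}$ that satisfy its inequalities weakly. Choose a point of $\Omega$ lying on as many walls of $R(O)$ as possible. Let $T$ be the set of these walls, and let $Y'$ be the component of $Z_{O'\cup T}$ through the point.

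By maximality, the inequalities outside $T$ are strict everywhere on $Y'\cap\Omega$. Thus $Y'\cap\Omega$ is open as well as closed in $Y'$. It follows that $Y'\subset\Omega$ and that $Y'$ meets no wall of $R(O)\setminus T$. The node of $o$ has largest weight, so it is not an ancestor of any node of $O'\cup T$. Hence $R(O'\cup T)\subset R(O)\setminus T$, and $Y'$ is counted by $z(O'\cup T)$.

The pattern is determined by $T$, by $Y'$, and by its $|T|$ signs on $T$. This proves \eqref{rec}.

\emph{Step 4. Solving the recurrence.} Put $\Gamma(\alpha)=\prod_{f\in F}\max(1,\alpha/a_f)$. We prove that
\begin{equation}\label{ind}
z(O)\le\Gamma(\alpha)\prod_{\omega\in O}\frac{La_\omega}{\alpha}
\end{equation}
whenever $\alpha>0$ is at least every weight in $O$. This is clear if $O$ or $Z_O$ is empty. Otherwise we use induction on the largest weight in $O$, and then on the number of walls having that weight. Every set $O'\cup T$ in \eqref{rec} comes earlier in this order.

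By $(*)$, at least $|O|$ sources have weight at most $a_o$. So $\Gamma(\alpha)\alpha^{-|O|}$ is nondecreasing for $\alpha\ge a_o$, and it suffices to treat $\alpha=a_o$. By \eqref{anc} and $|O|\le r$, the walls of $R(O)$ have total weight at most $kr\alpha/(K-1)=\alpha/(2L)$. Therefore
$$z(O)\le M\,\Gamma(\alpha)\prod_{\omega\in O'}\frac{La_\omega}\alpha\prod_{\omega\in R(O)}\Big(1+\frac{2La_\omega}\alpha\Big)
\le eM\,\Gamma(\alpha)\prod_{\omega\in O'}\frac{La_\omega}\alpha .$$
Since $eM\le L=La_o/\alpha$, we obtain \eqref{ind}.

Finally, take $O=O_0$ and $\alpha$ larger than all weights. Lemma \ref{weights} gives
$$z(O_0)\le\prod_{f\in F}\frac{La_{f'}}{a_f}\le(2KL)^r(eK)^rP\le(800k^2r^2M^3)^rP\le(2kd)^{6r^3}P .$$
Here we used $K\le7krM$, and $800r^2\le2^{3r^2}$ for $r\ge2$. \qed

\section{Proof of Theorems \ref{T2}, \ref{T3} and \ref{T4}}

\subsection{Proof of Theorem \ref{T2}}

Every satellite on a cycle is followed by a hub, so $r\le2n$. The upper bound follows from Theorem \ref{T1}.

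\emph{Step 1. Selecting bundles.} The \emph{skeleton} of a packing records, for each hub that it covers, the next hub on its cycle and whether the link to it is direct or passes through a satellite. There are at most $(2n+1)^n$ skeletons. Choose one shared by the most packings. For each of its indirect links $\kappa$, let $Y_\kappa$ be the set of satellites that can serve this link. Then
$$\prod_\kappa|Y_\kappa|\ge(2n+1)^{-n}P.$$

We choose disjoint nonempty bundles $X_\kappa\subset Y_\kappa$ in rounds. In the first round each link takes its satellite from one fixed packing with this skeleton. In each later round it takes an unused element of $Y_\kappa$, if one is left. When link $\kappa$ first fails, at most $n(|X_\kappa|+1)$ satellites have been taken, and they include all of $Y_\kappa$. Hence $|X_\kappa|\ge|Y_\kappa|/(2n)$.

\emph{Step 2. Multiplying crossings.} Consider a bundle of size $\mu$, and choose $t_1<\dots<t_\mu$ in the interior of $J$. If the driving hub has value $t$, suitable weights make the steady value of the next hub equal to
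$$\sigma\Big(\beta\Big[\sum_{i=1}^\mu(-1)^{i-1}\sigma\big(\beta(t-t_i)\big)-\frac12\Big]\Big).$$
As $\beta\to\infty$, this tends alternately to $0$ and $1$ on the intervals cut out by the $t_i$. So it crosses $J$ $\mu$ times for large $\beta$. For a direct link use $\sigma(\beta(t-1/2))$, which crosses once.

Each cycle of the skeleton now has a return function that crosses $J$ as many times as the product of its bundle sizes. There are at most $n$ such cycles, and they use disjoint nodes. By \eqref{cross},
$$N_{st}\ge2^{-n}\prod_\kappa|X_\kappa|\ge\big(4n(2n+1)\big)^{-n}P\ge(12n^2)^{-n}P .$$
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{T3}}

\emph{Step 1. Distars.} For a distar with $\mu$ satellites, put $s_i=1/4+i/(2\mu)$ for $0\le i\le\mu$. Put $t_i=(s_{i-1}+s_i)/2$, and choose $y_i$ with $\sigma(y_i)=s_i$. Take the return function
\begin{equation}\label{stair}
\varphi(t)=\sigma\Big(y_0+\sum_{j=1}^\mu(y_j-y_{j-1})\,\sigma\big(\beta(t-t_j)\big)\Big).
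\end{equation}
As $\beta\to\infty$, it tends to $s_i$ on the interval $|t-s_i|\le1/(8\mu)$. Lemma \ref{loop} gives $\mu+1$ stable equilibria. This proves (i).

\emph{Step 2. A decomposition of the graph.} We may delete isolated nodes and regard $G$ as undirected. Choose an independent set $I$, possibly empty, that maximizes $|I|-|H|$, where $H$ is the set of its neighbours. Put $V_0=V\setminus(I\cup H)$.

Every $H'\subset H$ has at least $|H'|$ neighbours in $I$. Otherwise removing those neighbours from $I$ would increase $|I|-|H|$. By Hall's theorem, $H$ can be matched into $I$.

Every independent set $I'\subset V_0$ has at least $|I'|$ neighbours in $V_0$, since otherwise $I\cup I'$ would be a better choice. The same then holds for any $U\subset V_0$. To see this, let $I'$ consist of the nodes of $U$ with no neighbour in $U$. The neighbours of $U$ include $U\setminus I'$ and, disjointly, the neighbours of $I'$. By Hall's theorem, some permutation of $V_0$ sends each node to a neighbour. So $V_0$ is covered by a packing inside $V_0$.

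Call $S\subset I$ \emph{matchable} if it can be matched into $H$. The nodes of $I$ covered by any packing form a matchable set. Together with the two preceding facts, this gives
$$r=|V_0|+2|H| .$$

\emph{Step 3. Balanced loads.} Let each node of $I$ distribute a unit mass among its neighbours, so as to minimize $\sum_{c\in H}\ell_c^2$, where $\ell_c$ is the total mass received by $c$. Then each $s\in I$ uses only its neighbours of least load. Denote that load by $\ell(s)$.

All loads are at least $1$. Otherwise the set $H'$ of nodes with load below $1$ would receive the whole mass of at least $|H'|$ nodes, which is impossible.

By the integrality of bipartite transportation polytopes, the distribution is an average of integral assignments whose loads $\mu_c$ lie in $\{\lfloor\ell_c\rfloor,\lceil\ell_c\rceil\}$. Each assignment is a family of disjoint distars. Define $m_c$ by letting $\log m_c$ be the average of $\log(\mu_c+1)$. This is the value at $\ell_c$ of the linear interpolation of $\log(\ell+1)$ between integers. In particular, $m_c\ge\max(2,\ell_c)$.

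The cycles covering $V_0$ split into paths of two or three nodes, which are distars. Since $3>2^{3/2}$, we obtain
\begin{equation}\label{Dlow}
D\ge2^{|V_0|/2}\prod_{c\in H}m_c\ge2^{r/2}.
\end{equation}

Let $\chi(y)=\sum y^{|S|}$, summed over matchable sets $S$. Let $\psi\ge1$ be nondecreasing on $[1,\infty)$. If $s$ is matched to $c$, then $\ell(s)\le\ell_c$. So $\prod_{s\in S}\psi(\ell(s))\le\prod_c\psi(\ell_c)$ for every matchable $S$, and for $y>0$
\begin{equation}\label{chi}
\chi(y)\le\prod_{c\in H}\psi(\ell_c)\prod_{s\in I}\Big(1+\frac y{\psi(\ell(s))}\Big)
=\prod_{c\in H}\psi(\ell_c)\Big(1+\frac y{\psi(\ell_c)}\Big)^{\ell_c}.
\end{equation}
The equality holds because $s$ sends its unit mass only to nodes of load $\ell(s)$. For $y\ge1$, the choice $\psi(\ell)=y\ell$ gives
\begin{equation}\label{chi2}
\chi(y)\le(ey)^{|H|}D .
\end{equation}

\emph{Step 4. Splines.} Choose $h$ as in Lemma \ref{gen}, with $B$ the set of breakpoints. Each equilibrium selects one piece of $\sigma$ at every node. The inputs of the nodes in $I$ are affine functions of $u_H$. Their pieces are therefore determined by a region of the arrangement of hyperplanes $x_s=\xi$ in $\R^H$, where $s\in I$ and $\xi\in B$.

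An arrangement has no more regions than it has subsets with linearly independent normals \cite{Za}. Here such a subset uses distinct nodes, and a nonzero minor shows that they form a matchable set. So the number of selections of pieces is at most
\begin{equation}\label{pieces}
k^{|V_0|+|H|}\chi(k-1)\le k^re^{|H|}D .
\end{equation}

Fix a selection and eliminate $u_I$. The equations for $V_0$ have degree at most $d$, and those for $H$ have degree at most $d^2$. By B\'ezout's theorem they have at most $d^r$ nondegenerate solutions. Since $e^{|H|}\le2^r$, this and \eqref{Dlow} prove (ii).

\emph{Step 5. Rational pieces.} Fix a selection and work in $(\mathbb P^1)^{2N}$ over $\mathbb C$, with coordinates $x_v,u_v$. Nondegenerate equilibria are isolated intersection points of the closure of the affine space $x=Wu-h$ with $N$ hypersurfaces. The $v$-th hypersurface has degree at most $d$ in $x_v$ and degree $1$ in $u_v$, and involves no other variable.

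The multiprojective B\'ezout inequality \cite[Chapter 12]{Fu} bounds the number of such points by $\sum_{S\subset V}d^{|S|}\nu_S$. Here $\nu_S$ is the number of points of the affine space with generic prescribed values of $x_v$ for $v\in S$ and of $u_v$ for $v\notin S$. Thus $\nu_S=1$ if $\det W_{SS}\ne0$, and $\nu_S=0$ otherwise.

If $\nu_S=1$, then $S$ is the node set of a packing. So $|S|\le r$ and $S\cap I$ is matchable. The sum is therefore at most $d^r2^{|V_0|+|H|}\chi(1)$. By \eqref{chi2} and \eqref{pieces},
$$N_{eq}\le(kd)^r\,2^{|V_0|}(2e^2)^{|H|}D^2\le(4kd)^rD^2 .$$
With \eqref{Dlow}, this proves (iii).

\emph{Step 6. The ramp.} Here each selection gives at most one nondegenerate equilibrium, so $N_{eq}\le3^{|V_0|+|H|}\chi(2)$. Take $\psi(\ell)=\max(1,\ell/2)$ in \eqref{chi}. Then
$$N_{eq}\le3^{|V_0|}\prod_{c\in H}\Phi(\ell_c),\qquad
\Phi(\ell)=\begin{cases}3^{1+\ell},&1\le\ell\le2,\\ \frac32\ell(1+4/\ell)^\ell,&\ell\ge2.\end{cases}$$
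Put $\gamma=\log_29$. Since $3^{|V_0|}=(2^{|V_0|/2})^\gamma$, by \eqref{Dlow} it suffices to show $\Phi(\ell_c)\le m_c^\gamma$.

On $[1,2]$ the logarithms of both sides are affine in $\ell_c$. At the endpoints the inequality reads $9\le9$ and $27\le3^\gamma$.

For $\ell\ge2$ put $t=4/\ell$. The function $\log(1+t)-t/(1+t)$ vanishes at $0$ and has derivative $t/(1+t)^2\le1/4$. Hence
$$(\log\Phi)'(\ell)=\frac1\ell+\log(1+t)-\frac t{1+t}\le\frac2\ell .$$
It follows that $\Phi(\ell)\le27\ell^2/4\le(\ell+1)^3$, where the last step is the inequality of arithmetic and geometric means. The error of linear interpolation gives $\log(\ell_c+1)\le\log m_c+1/72$. As $m_c\ge3$ and $(\gamma-3)\log3>3/72$, we get $\Phi(\ell_c)\le m_c^\gamma$. This proves (iv).

\emph{Step 7. Complete graphs.} The function
$$f(t)=8t-\tfrac52-2\sigma\big(\beta(t-\tfrac12)\big)$$
crosses $J$ three times for large $\beta$. Indeed, its values at $\frac14,\frac7{16},\frac9{16},\frac34$ tend to $-\frac12,1,0,\frac32$.

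Number the nodes $0,\dots,N-1$, and define the affine functions $t_0=u_0$ and $t_j=8t_{j-1}-\frac52-2u_j$. Give each node $j\ge1$ the input $\beta(t_{j-1}-\frac12)$, which involves only earlier nodes. Give node $0$ the input $\beta(u_{N-1}-\frac12)$. No node acts on itself, and every cycle passes through node $0$.

The return function is a composition of $N-2$ copies of $f$ and two copies of $\sigma(\beta(t-\frac12))$. By \eqref{cross}, $N_{st}\ge3^{N-2}/2$. Finally, $D\le3^{N/3}$, because $j\le3^{j/3}$ for every positive integer $j$. This proves (v). \qed

\subsection{Proof of Theorem \ref{T4}}

Both functions \eqref{two} are holomorphic and bounded in the region
$$|\operatorname{Im}x|<\tfrac12\max(1,|\operatorname{Re}x|).$$
Cut the real line at $0,\pm1,\pm2,\pm4,\dots,\pm2^j$. For some $j=O(\log(1/\delta))$, the function $\sigma$ varies by at most $\delta/2$ on each outer ray. There we replace it by its value at the endpoint.

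The region contains a Bernstein ellipse of fixed shape around each bounded interval. By Bernstein's approximation theorem, a polynomial of degree $O(\log(1/\delta))$ approximates $\sigma$ on that interval within $\delta/4$. Add an affine function to make it agree with $\sigma$ at both endpoints. We obtain a $(k,d)$-spline $\tilde\sigma$ with $|\tilde\sigma-\sigma|\le\delta/2$ and $2kd\le\Lambda^2$.

Replace $\sigma$ by $\tilde\sigma$, and change $h$ slightly so that all equilibria are nondegenerate. The total change is an admissible perturbation $\eta$. By Brouwer's theorem, every $\delta$-robust state contains an equilibrium of the new network. Theorems \ref{T1}(ii) and \ref{T3}(ii) do not require monotonicity, so they give the two upper bounds.

For the lower bound use \eqref{stair} on each distar. Let $t$ be the value of the hub and $u_j$ that of its $j$-th satellite. For $0\le i\le\mu$ consider the box
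$$|t-s_i|\le1/(8\mu),\qquad |u_j-\mathbf 1_{j\le i}|\le2\delta\quad(1\le j\le\mu).$$
For large $\beta$, the response of satellite $j$ on this box is within $\delta$ of $\mathbf 1_{j\le i}$. The input of the hub is within $2\delta(y_\mu-y_0)$ of $y_i$, and $y_\mu-y_0$ does not depend on $\mu$. So the response of the hub is $s_i+O(\delta)$.

If $\delta\le c/N$ with $c$ small, no perturbed field points outward on any face, and the box is forward invariant. These boxes are disjoint. Take their products over the distars, with the interval $[-1,2]$ for each unused node. This gives $D$ disjoint robust states. \qed

\section{Conclusion and discussion}

For spline sigmoids, the room for improvement in the distar bound depends on reciprocity. If every interaction can be returned, disjoint distars determine the logarithm of the capacity up to a constant factor. For the ramp this factor is at most $\log_29$, and it approaches $3$ on complete graphs. If interactions are one-way, distars can miss nearly all the stable states. With a fixed number of hubs and non-interacting satellites, counting cycle packings gives the capacity up to a constant factor.

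Three questions remain open here. When satellites interact and $r$ is bounded, we do not know whether $\sqrt P$ in Theorem \ref{T1} can be replaced by $P$, or whether that lower bound also holds for stable equilibria. We have not determined the best exponent for the ramp within $[3,\log_29]$. Finally, for the sigmoids \eqref{two} our upper bounds cover robust states only. Extending them to all nondegenerate equilibria would require new bounds on the real solutions of systems involving exponentials or radicals in several variables; see the discussion in \cite{BK}.

\begin{thebibliography}{99}

\bibitem{Ar} J. Aracena. Maximum number of fixed points in regulatory Boolean networks. {\em Bull. Math. Biol.}, 70:1398--1409, 2008.

\bibitem{ARS} J. Aracena, A. Richard, and L. Salinas. Number of fixed points and disjoint cycles in monotone Boolean networks. {\em SIAM J. Discrete Math.}, 31:1702--1725, 2017.

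\bibitem{Av} F. Avram. Threshold networks: global convergence, arbitrary multistability, and cusp bifurcations. arXiv:2611.41786, 2026.

\bibitem{BK} G. Binyamini, A. Kiro, A. Logunov, D. Novikov, and D. Zakharov. Estimating the number of real zeros of linear combinations of radicals of polynomials. arXiv:2609.02871, 2026.

\bibitem{CLS} C.-Y. Cheng, K.-H. Lin, and C.-W. Shih. Multistability in recurrent neural networks. {\em SIAM J. Appl. Math.}, 66:1301--1320, 2006.

\bibitem{CG} R. Cole and V. Gkatzelis. Approximating the Nash social welfare with indivisible items. {\em SIAM J. Comput.}, 47:1211--1236, 2018.

\bibitem{Fu} W. Fulton. {\em Intersection Theory}. Second edition, Springer, 1998.

\bibitem{GS} L. Gurvits and A. Samorodnitsky. Bounds on the permanent and some applications. In {\em Proc. FOCS}, 2014.

\bibitem{Hop} J. J. Hopfield. Neurons with graded response have collective computational properties like those of two-state neurons. {\em Proc. Natl. Acad. Sci. USA}, 81:3088--3092, 1984.

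\bibitem{LL} P. Lezeau and M. Lotz. Tubular neighbourhoods of Pfaffian sets and applications to neural networks. arXiv:2607.08370, 2026.

\bibitem{MM} R. D. McKelvey and A. McLennan. The maximal number of regular totally mixed Nash equilibria. {\em J. Econom. Theory}, 72:411--425, 1997.

\bibitem{McL} A. McLennan. The expected number of real roots of a multihomogeneous system of polynomial equations. {\em Amer. J. Math.}, 124:49--73, 2002.

\bibitem{Mi} J. Milnor. On the Betti numbers of real varieties. {\em Proc. Amer. Math. Soc.}, 15:275--280, 1964.

\bibitem{Mo} G. Mont\'ufar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. In {\em Proc. NIPS}, 2014.

\bibitem{NT} G. L. Nemhauser and L. E. Trotter. Vertex packings: structural properties and algorithms. {\em Math. Programming}, 8:232--248, 1975.

\bibitem{Sch} A. Schrijver. Counting 1-factors in regular bipartite graphs. {\em J. Combin. Theory Ser. B}, 72:122--135, 1998.

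\bibitem{ST} E. H. Snoussi and R. Thomas. Logical identification of all steady states: the concept of feedback loop characteristic states. {\em Bull. Math. Biol.}, 55:973--991, 1993.

\bibitem{Sz} S. J. Szarek. On the best constants in the Khinchin inequality. {\em Studia Math.}, 58:197--208, 1976.

\bibitem{Te} M. Telgarsky. Benefits of depth in neural networks. In {\em Proc. COLT}, 2016.

\bibitem{VMR} S. Vakulenko, I. Morozov, and O. Radulescu. Maximal switchability of centralized networks. arXiv:1606.02859, 2016.

\bibitem{WT} G. Wainrib and J. Touboul. Topological and dynamical complexity of random neural networks. {\em Phys. Rev. Lett.}, 110:118101, 2013.

\bibitem{Wa} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. {\em Trans. Amer. Math. Soc.}, 133:167--178, 1968.

\bibitem{Za} T. Zaslavsky. Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. {\em Mem. Amer. Math. Soc.}, no. 154, 1975.

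\end{thebibliography}

\end{document}
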